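\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\one}{\bm{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Semi-parametric efficiency for the Cox model in the proportional regime with an unknown covariate distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

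\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the cumulative baseline hazard and the signal strength of the Cox model can be estimated when the number of covariates $p$ is proportional to the sample size $n$ and the coefficients are not sparse. An iterated Breslow estimator, with the relative risks replaced by posterior averages, is shown to converge at rate $\sqrt n$ to a Gaussian process and to attain the local asymptotic minimax bound. For Gaussian random coefficients this holds for every limit of $p/n$, for an unknown sub-Gaussian covariate law with dependent coordinates and concentrated norm, and under covariate dependent censoring. For arbitrary fixed coefficients and independent censoring it holds for standard Gaussian covariates. If $\lim p/n<1$ it also holds for Gaussian covariates with completely unknown mean and covariance, where optimality is among affine invariant estimators. Asymptotically exact confidence intervals follow. The technique of proof is a leave-one-out analysis of the Poisson equation of the posterior.
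\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

A medical prognosis is a statement about absolute risk, so a survival model used for prognosis needs a baseline hazard with error bars. For the Cox model \cite{Cox} with a fixed number $p$ of covariates this problem is solved. The Breslow estimator is asymptotically Gaussian at rate $\sqrt n$ \cite{Tsiatis,AG} and attains the semi-parametric information bound \cite{BHHW}. For large $p$, inference remains possible when the coefficient vector is sparse enough to be estimated consistently \cite{FNL}.

In the proportional regime $p/n\to\zeta>0$, without sparsity, the coefficients cannot be estimated consistently and the fitted hazard is biased at order one. The bias was computed with the replica method in \cite{Coolen,MMC}, and the partial likelihood was studied with the Convex Gaussian Min-Max theorem in \cite{ZZY}. Massa \cite{Massa} proved the first order limits of the ridge estimator in the piecewise exponential model with standard Gaussian covariates. He left open the Cox model and non-Gaussian covariates, and observed that such limits are hard to use, because they depend on the true hazard and the true signal strength. An algorithm to recover these two quantities, also when the covariance of the covariates is unknown, was proposed in \cite{MMC} and supported by simulations.

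In this manuscript we find the best accuracy with which they can be recovered, and an estimator that achieves it. The hazard is non-parametric. With Gaussian random coefficients we prove local asymptotic normality and efficiency for a large class of unknown joint laws of covariates and censoring times (Theorems \ref{thm:lan} and \ref{thm:eff}). With fixed coefficients and Gaussian covariates we obtain the corresponding sharp result, including the case of unknown mean and covariance (Theorem \ref{thm:fixed}).

The closest earlier results are of three kinds. In the linear model, where the integrated likelihood is explicit, variance components in the proportional regime are treated in \cite{DE,Jiang}; see \cite{LD} for empirical Bayes estimation with more general priors. In generalized linear models, $\sqrt n$-consistent moment estimators of the signal strength are given in \cite{CLM,SUI}, the posterior is described to first order in \cite{Barbier,SS}, and a central limit theorem for linear functionals of penalized estimators is proved in \cite{Louart}. These works do not give an information bound at the scale $n^{-1/2}$. Finally, efficiency of likelihood estimators in frailty models is known for independent clusters \cite{Murphy,Parner,ZL}. Our iteration is the EM algorithm of that literature \cite{NGAS,VX}, but here the whole sample is one cluster with about $\zeta n$ random effects, and their posterior does not contract. To our knowledge no efficiency theory was available in this situation.

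The proof uses the Helffer--Sj\"ostrand covariance representation \cite{HS,NS}, the idea behind second order Poincar\'e inequalities \cite{Chatterjee}, and the leave-one-out method \cite{ElKaroui}. Deducing local asymptotic normality from a larger experiment goes back to \cite{LY}.

Section \ref{sec:setting} introduces the models and the estimator. The results are stated in section \ref{sec:results} and the argument is outlined in section \ref{sec:sketch}. Section \ref{sec:conclusion} concludes, and the appendices contain the full proofs.

\section{SETTING}
\label{sec:setting}

We observe $\mathcal D=(\bX_i,T_i,\Delta_i)_{i\le n}$, where $\bX_i\in\mathbb R^p$, $T_i=\min\{Y_i,C_i\}$ and $\Delta_i=\one[Y_i\le C_i]$, and we assume $p/n\to\zeta\in(0,\infty)$. The pairs $(\bX_i,C_i)$ are i.i.d. The censoring time takes values in $[0,\tau]$, its marginal law does not depend on $n$, and $P[C_i=\tau|\bX_i]\ge c_0>0$. Given covariates, censoring times and coefficients, the $Y_i$ are independent with
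\begin{equation}\label{model}
P[Y_i>t\,|\,\cdot\,]=\exp\{-\Lambda(t)\rme^{z_i}\},\qquad 0\le t\le\tau .
\end{equation}
Here $\Lambda$ is continuous and non-decreasing, $\Lambda(0)=0$ and $0<\Lambda(\tau)<\infty$. The target is $\theta=(\Lambda,\sigma)$, where $\sigma>0$ is the signal strength. A prime denotes transposition, and $N$ is a standard normal variable. We consider three models for the linear predictors $z_i$.

\begin{itemize}
\item[(R)] \emph{Random coefficients, general covariates.} Here $z_i=\bX_i'\bbeta$, with $\bbeta\sim\mathcal N(\bm 0,\sigma^2\bm I_p/p)$ independent of all $(\bX_i,C_i)$. For a constant $c_1$,
\begin{equation}\label{design}
\sup_{|\mathbf v|=1}\E\exp\{(\mathbf v'\bX_i)^2/c_1\}\le2,\qquad \E\big(|\bX_i|^2/p-1\big)^2\le c_1/p .
\end{equation}
The joint law of $(\bX_i,C_i)$ is otherwise arbitrary and unknown.
\item[(F1)] \emph{Fixed coefficients, standard design.} Here $\bX_i\sim\mathcal N(\bm0,\bm I_p)$, $C_i\perp\bX_i$, $z_i=\bX_i'\bbeta$, and $\bbeta$ is any vector with $|\bbeta|=\sigma$. This is the design of \cite{Massa}.
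\item[(F2)] \emph{Fixed coefficients, unknown design.} Here $\zeta<1$, $\bX_i\sim\mathcal N(\mathbf m,\bm\Sigma)$ with arbitrary unknown $\mathbf m$ and $\bm\Sigma\succ0$, $C_i\perp\bX_i$, $z_i=(\bX_i-\mathbf m)'\bbeta$, and $\bbeta$ is any vector with $\bbeta'\bm\Sigma\bbeta=\sigma^2$. Thus $\Lambda$ is the cumulative hazard of the average subject.
\end{itemize}
For example, (\ref{design}) holds if $\bX_i$ is $\bm\Sigma^{1/2}$ times a vector of independent standardized sub-Gaussian variables, with $\mathrm{tr}\,\bm\Sigma=p$ and $\|\bm\Sigma\|$ bounded.

Let $\bX$ be the $n\times p$ design matrix and let $\bm\Pi$ be the orthogonal projection on the span of its columns and of $\one=(1,\dots,1)'$. Put
\[
d=p,\quad \bK=\bX\bX'/p\quad\text{in (R) and (F1)};\qquad d=p+1,\quad \bK=(n/d)\bm\Pi\quad\text{in (F2)},
\]
and write $\bK=\bA\bA'$ with $\bA$ of size $n\times d$. The \emph{working model} $P_{n,\theta}$ is (\ref{model}) with $\bz=\bA\bgamma$ and an independent $\bgamma\sim\mathcal N(\bm0,\sigma^2\bm I_d)$. With the first choice of $\bK$ it is (R). With the second we call it (R*). Its posterior does not involve the law of $(\bX_i,C_i)$:
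\begin{equation}\label{post}
\mu_\theta(\rmd\bgamma)\propto\exp\Big\{-\frac{|\bgamma|^2}{2\sigma^2}+\sum_{i=1}^n\big(\Delta_iz_i-\Lambda(T_i)\rme^{z_i}\big)\Big\}\rmd\bgamma .
\end{equation}
This measure is strongly log-concave for every function $\Lambda\ge0$. Its averages are denoted by $\av{\cdot}_\theta$, and the subscript is dropped at the true value.

We need a starting value. Let $\mathcal L(u,\sigma)=\E\exp(-u\rme^{\sigma N})$. For $0<y\le1$ let $u(y,\sigma)$ solve $\mathcal L(u,\sigma)=y$, and set
\[
\varphi(y,\sigma)=-y^{-1}\E\big[N\exp\{-u(y,\sigma)\rme^{\sigma N}\}\big].
\]
Let $-\log\tilde S$ be the Nelson--Aalen estimator computed without covariates, and $\tilde m_i=\Delta_i+\log\tilde S(T_i)$. Define $\tilde\theta=(\tilde\Lambda,\tilde\sigma)$ by
\begin{equation}\label{init}
\sum_{i\ne j}K_{ij}\tilde m_i\tilde m_j=\sum_{i\ne j}K_{ij}^2\,\varphi(\tilde S(T_i),\tilde\sigma)\,\varphi(\tilde S(T_j),\tilde\sigma),\qquad\tilde\Lambda(t)=u(\tilde S(t),\tilde\sigma),
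\end{equation}
with $\tilde\sigma=1$ if there is no unique root. The first equation is of Haseman--Elston type \cite{HE}. Recovering $\Lambda$ from the marginal law of the outcomes at a given $\sigma$ is an idea of \cite{MMC}.

\begin{definition}[INTEGRATED BRESLOW ESTIMATOR]
Let $k_n\to\infty$ at any rate. The estimator $\hat\theta=(\hat\Lambda,\hat\sigma)$ is obtained from $\tilde\theta$ by $k_n$ iterations of the map $\theta\mapsto\theta^+$,
\begin{equation}\label{em}
\Lambda^+(t)=\sum_{i:\,T_i\le t}\frac{\Delta_i}{\sum_{j:\,T_j\ge T_i}\av{\rme^{z_j}}_\theta},\qquad(\sigma^+)^2=\frac1d\av{|\bgamma|^2}_\theta .
\end{equation}
\end{definition}

\section{TECHNICAL RESULTS}
\label{sec:results}

Let $\mathbb H=L^2(\rmd\Lambda)\times\mathbb R$. A direction $h=(b,c)\in\mathbb H$ is called bounded if $b$ is bounded. The corresponding local alternative and its derivative are
\[
\theta_n(h)=\Big(\int_0^\cdot\rme^{b/\sqrt n}\rmd\Lambda,\ \sigma\rme^{c/\sqrt n}\Big),\qquad Wh=(B,c),\quad B(t)=\int_0^tb\,\rmd\Lambda .
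\]
The score of the working model is $U_n(h)=\av{\mathcal S_n(h)}$, where
\[
\mathcal S_n(h)=\frac1{\sqrt n}\Big\{\sum_{i=1}^n\big(\Delta_ib(T_i)-B(T_i)\rme^{z_i}\big)+c\Big(\frac{|\bgamma|^2}{\sigma^2}-d\Big)\Big\}.
\]
If $\bgamma$ were observed, the limiting information would be
\[
J(h,h)=\int_0^\tau b^2s\,\rmd\Lambda+2\zeta c^2,\qquad s(t)=P[C\ge t]\;\E\big[\rme^{\sigma N}\exp\{-\Lambda(t)\rme^{\sigma N}\}\big].
\]
The function $s$ is non-increasing and bounded away from zero.

\begin{theorem}[LOCAL ASYMPTOTIC NORMALITY]\label{thm:lan}
Consider (R) or (R*). Every subsequence of sample sizes has a further subsequence along which the following holds. There are a symmetric bilinear form $I$ on $\mathbb H$ and $\epsilon_0>0$ with $\epsilon_0J\le I\le J$, such that for every bounded direction $h$ we have $\E U_n(h)^2\to I(h,h)$ and
\[
\log\frac{\rmd P_{n,\theta_n(h)}}{\rmd P_{n,\theta}}(\mathcal D)=U_n(h)-\frac12I(h,h)+o_P(1),\qquad U_n(h)\xrightarrow{d}\mathcal N\big(0,I(h,h)\big).
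\]
\end{theorem}

Subsequences appear because the covariate laws at different $n$ are unrelated. Statements involving $I$ are understood along such a subsequence. Corollary \ref{cor:ci} does not involve $I$ and holds along the whole sequence.

Consider a functional $\psi(B,c)=\int B\,\rmd\pi+ac$, with $\pi$ a finite signed measure on $[0,\tau]$ and $a\in\mathbb R$, and write $\psi(\theta)=\psi(\Lambda,\log\sigma)$. The main examples are $\Lambda(t_0)$ and $\log\sigma$. The information bound is
\[
v_\psi=\sup_{h\ne0}\frac{\psi(Wh)^2}{I(h,h)} .
\]
Fix a bounded, continuous, even loss $\mathfrak l\ge0$ that is non-decreasing on $\mathbb R^+$. The local risk of a sequence of estimators is
\[
\mathcal R(\hat\psi)=\sup_{\mathcal H}\ \liminf_n\ \sup_{h\in\mathcal H}\ \E_{\theta_n(h)}\,\mathfrak l\Big(\sqrt n\big(\hat\psi_n-\psi(\theta_n(h))\big)\Big),
\]
where $\mathcal H$ ranges over the bounded subsets of finite dimensional spaces of bounded directions. In (F1) and (F2) the inner supremum also runs over all $\bbeta$, respectively all $(\bbeta,\mathbf m,\bm\Sigma)$, with the prescribed signal strength.

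\begin{theorem}[EFFICIENCY FOR GENERAL COVARIATES AND CENSORING]\label{thm:eff}
In (R), and also in (R*), $\sqrt n(\hat\Lambda-\Lambda,\log\hat\sigma-\log\sigma)$ converges weakly in $\ell^\infty[0,\tau]\times\mathbb R$ to a centred Gaussian element $\mathbb G$ with $\Var\,\psi(\mathbb G)=v_\psi$ for every $\psi$. Every sequence of estimators, even one that knows the law of $(\bX_i,C_i)$, satisfies
\[
\mathcal R(\hat\psi)\ge\E\,\mathfrak l(\sqrt{v_\psi}\,N).
\]
Equality holds for $\psi(\hat\theta)$, also with $\limsup$ in place of $\liminf$.
\end{theorem}

With fixed coefficients the estimator is the same but its variance is smaller. Let $\eta_1,\eta_2$ be independent centred Gaussian variables with
\begin{equation}\label{eta}
(\Var\,\eta_1,\Var\,\eta_2)=\Big(0,\frac1{2\zeta}\Big)\ \text{ in (F1)},\qquad(\Var\,\eta_1,\Var\,\eta_2)=\frac{1-\zeta}{\zeta}\Big(\sigma^2,\frac12\Big)\ \text{ in (F2)} .
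\end{equation}
We view $\eta=(\eta_1,\eta_2)$ as a direction with constant first component, and put $\delta_\psi=\Var\,\psi(W\eta)=\Var\,\psi(\eta_1\Lambda,\eta_2)$.

\begin{theorem}[EFFICIENCY FOR FIXED COEFFICIENTS]\label{thm:fixed}
In (F1) and (F2), let $v_\psi$ be the bound of the corresponding working model. For any sequence of coefficients, means and covariances allowed by the model, $\sqrt n(\hat\Lambda-\Lambda,\log\hat\sigma-\log\sigma)$ converges weakly in $\ell^\infty[0,\tau]\times\mathbb R$ to a centred Gaussian element $\mathbb G_0$ with $\Var\,\psi(\mathbb G_0)=v_\psi-\delta_\psi$. The inequality
\[
\mathcal R(\hat\psi)\ge\E\,\mathfrak l\big(\sqrt{v_\psi-\delta_\psi}\,N\big)
\]
holds for all estimators in (F1). In (F2) it holds for all estimators that are invariant under invertible affine transformations of the covariates. In both cases $\psi(\hat\theta)$ attains it, also with $\limsup$ in place of $\liminf$.
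\end{theorem}

The bound can be read off the algorithm, in the spirit of \cite{MR}. Let $\bar N(t)=n^{-1}\sum_i\Delta_i\one[T_i\le t]$ and $\hat s_\theta(t)=n^{-1}\sum_i\one[T_i\ge t]\av{\rme^{z_i}}_\theta$. Run the iteration a second time with the following change. For $\psi(\theta)=\Lambda(t_0)$, add $n^{-1/2}\int_0^{t\wedge t_0}\hat s_{\hat\theta}^{-2}\rmd\bar N$ to $\Lambda^+(t)$ at every step. For $\psi(\theta)=\log\sigma$, add $\sqrt n/(2d)$ to $\log\sigma^+$ at every step. Call the result $\hat\theta^\sharp$.

\begin{corollary}[CONFIDENCE INTERVALS]\label{cor:ci}
Let $\psi(\theta)$ be $\log\sigma$, or $\Lambda(t_0)$ with $\Lambda(t_0)>0$. Put $\hat v=\sqrt n\{\psi(\hat\theta^\sharp)-\psi(\hat\theta)\}$. Let $\hat\delta=0$ in (R), and let $\hat\delta$ be $\delta_\psi$ evaluated at $\hat\theta$ and $p/n$ in (F1) and (F2). Then
\[
\sqrt n\,\{\psi(\hat\theta)-\psi(\theta)\}\big/\sqrt{\hat v-\hat\delta}\ \xrightarrow{d}\ \mathcal N(0,1).
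\]
\end{corollary}

\begin{corollary}[PIECEWISE EXPONENTIAL MODEL]\label{cor:pem}
Let $\Lambda=\sum_{k\le\ell}\rme^{\omega_k}\Psi_k$ as in \cite{Massa}, where $0=\tau_1<\dots<\tau_{\ell+1}=\tau$ and $\Psi_k(t)$ is the length of $[0,t]\cap(\tau_k,\tau_{k+1}]$. Start from the linear interpolation of $\tilde\Lambda$ at the knots, and replace the first update in (\ref{em}) by
\[
\rme^{\omega_k^+}=\sum_i\Delta_i\one[\tau_k<T_i\le\tau_{k+1}]\Big/\sum_i\Psi_k(T_i)\av{\rme^{z_i}}_\theta .
\]
Then Theorems \ref{thm:eff} and \ref{thm:fixed} hold with $\mathbb H$ restricted to directions whose $b$ is constant between knots.
\end{corollary}

\section{SKETCH OF THE PROOF}
\label{sec:sketch}

The likelihood ratio of the data is the posterior average of the likelihood ratio of $(\mathcal D,\bgamma)$, which is close to $\exp\{\mathcal S_n(h)-J(h,h)/2\}$. The expansion in Theorem \ref{thm:lan} therefore follows if the posterior law of $\mathcal S_n(h)$ is asymptotically Gaussian with a \emph{non-random} variance.

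Let $\mathbb B$ be the space of pairs $w=(B,c)$, with $B$ a bounded measurable function on $[0,\tau]$, normed by $\|w\|=\sup|B|+|c|$. Put
\[
F_w=\frac1{\sqrt n}\Big\{c\frac{|\bgamma|^2}{\sigma^2}-\sum_iB(T_i)\rme^{z_i}\Big\},\qquad\bar F_w=F_w-\av{F_w},\qquad V_n(w,\tilde w)=\E\av{\bar F_w\bar F_{\tilde w}} .
\]
Then $\mathcal S_n(h)=U_n(h)+\bar F_{Wh}$. The central step is the following.

\begin{proposition}[POSTERIOR CENTRAL LIMIT THEOREM]\label{prop:clt}
In (R) and (R*), for every $w\in\mathbb B$ and $t\in\mathbb R$,
\[
\av{\exp(\mathrm it\bar F_w)}-\exp\{-t^2V_n(w,w)/2\}\xrightarrow{P}0 .
\]
\end{proposition}

To prove it we solve the Poisson equation of the Langevin generator of (\ref{post}), with right-hand side $\bar F_w$. Strong log-concavity bounds the gradient of the solution, but this only shows that $\bar F_w$ is of order one. We compare the solution with the one obtained after deleting subject $i$, which does not depend on $\bX_i$. The difference solves a Poisson equation with a right-hand side of order $n^{-1/2}$. Hence the gradient is nearly orthogonal to every covariate vector, and this forces the Hessian of the solution to be small. Gaussianity follows. The same bounds show that one subject changes the posterior variance by about $1/n$, so that variance concentrates. No order parameters have to be identified, which is why the covariates need not be Gaussian.

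A change of $\theta$ of order $n^{-1/2}$ tilts the posterior by some $\rme^{F_w}$. Proposition \ref{prop:clt} then shows that (\ref{em}) is asymptotically an affine map with linear part $\mathrm{Id}-J^{-1}I$. The $\sqrt n$-consistency of (\ref{init}) gives $I\ge\epsilon_0J$, so the iteration converges geometrically to the efficient solution. Finally, the working model is asymptotically a mixture of fixed coefficient models over the direction $\eta$ in (\ref{eta}). Theorem \ref{thm:fixed} follows by deconvolution.

\section{CONCLUSION}
\label{sec:conclusion}

Although the regression coefficients cannot be recovered in the proportional regime, the baseline hazard and the signal strength admit a full efficiency theory. It consists of a Gaussian limit experiment, an estimator that attains its bound, and confidence intervals computed from the data. The estimator uses neither the law of the covariates nor that of the censoring times, beyond the normalization in (\ref{design}).

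Some questions remain. We characterize $I$ as a limiting Fisher information and estimate the resulting bound, but we do not give a closed formula. For fixed coefficients we need Gaussian covariates and independent censoring. In (F2) we do not prove the lower bound for non-invariant estimators: the affine group is not amenable, so the Hunt--Stein argument does not apply. The results are asymptotic, and their finite sample accuracy has not been examined here.

\appendix

\section{PROPERTIES OF THE DESIGN AND COMPARISON OF THE MODELS}
\label{app:design}

Unless stated otherwise we work under $P=P_{n,\theta}$. A bound in every $L^k$ is meant for $n$ larger than a threshold that depends on $k$. In (R*) we take $\bX_i\sim\mathcal N(\bm0,\bm I_p)$, since $\bK$ is affine invariant.

\begin{lemma}[THE MATRIX $\bK$]\label{lem:K}
The variables $\|\bK\|$ and $\rme^{|z_i|}$ are bounded in every $L^k$. Moreover
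\[
\sum_i(K_{ii}-1)^2=O_P(1),\qquad\sum_{i\ne j}|K_{ij}|^3=O_P(\sqrt n),
\]
and for some $\epsilon>0$ we have $\sum_{i\ne j}K_{ij}^2\ge\epsilon n$ with probability tending to one.
\end{lemma}
\begin{proof}
In (R), the net argument for matrices with independent sub-Gaussian rows \cite[Ch.~4]{Vershynin} gives $P[\|\bX\|>C(\sqrt n+t)]\le2\rme^{-t^2}$. So $\|\bK\|$ has bounded exponential moments of each fixed order. Given $\bX$, the variable $z_i$ is Gaussian with variance at most $\sigma^2\|\bK\|$, which proves the first claim. By (\ref{design}), $\E(K_{ii}-1)^2\le C/n$ and $\E|K_{12}|^k\le C_kn^{-k/2}$. Also
\[
p\,\E K_{12}^2=p^{-1}\mathrm{tr}\big[(\E\bX_1\bX_1')^2\big]\ge(\E|\bX_1|^2/p)^2\to1 .
\]
The $U$-statistic with kernel $pK_{ij}^2$ has variance $O(1/n)$, and the lower bound follows.

In (R*), $\|\bK\|=n/d$ and $\bm\Pi-\one\one'/n$ is a uniformly distributed projection of rank $p$ in $\one^\perp$. Exchangeability, $\mathrm{tr}\,\bK=n$ and $\bK\one=(n/d)\one$ give $\E K_{ii}=1$ and $\E K_{12}=O(1/n)$. By concentration on the rotation group \cite[Ch.~5]{Vershynin}, each entry deviates from its mean by $O(n^{-1/2})$ in every $L^k$. Finally $\sum_{i\ne j}K_{ij}^2=n^2/d-n+O_P(1)$, and $\zeta<1$.
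\end{proof}

In (F1) and (F2), let $Q_{n,\theta}$ be the law of $(\bK,(T_i,\Delta_i)_{i\le n})$. The estimator $\hat\theta$ is a function of these data. After a rotation, respectively an affine map, $\bz/\sigma$ is the first column of a standard Gaussian design. So $Q_{n,\theta}$ does not depend on $(\bbeta,\mathbf m,\bm\Sigma)$ beyond $\sigma$.

The same representation obtains $Q_{n,\theta}$, by a parameter-free randomization, from the i.i.d.\ sample $(z_i/\sigma,T_i,\Delta_i)$ of a Cox model with one covariate. That model is differentiable in quadratic mean. Hence the laws $Q_{n,\theta_n(h)}$ are mutually contiguous, and asymptotically equicontinuous in total variation as $h$ varies in a finite dimensional space \cite[Ch.~7]{vdV}.

\begin{lemma}[THE WORKING MODEL AS A MIXTURE]\label{lem:mix}
As laws of $(\bK,(T_i,\Delta_i)_{i\le n})$, for every bounded direction $h$,
\[
\big\|P_{n,\theta_n(h)}-\E_\eta Q_{n,\theta_n(h+\eta)}\big\|_{TV}\to0 .
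\]
The laws $P_{n,\theta}$ and $Q_{n,\theta}$ are mutually contiguous, and in (F2) $\rmd Q_{n,\theta}/\rmd P_{n,\theta}\le C$.
\end{lemma}
\begin{proof}
For (F1), the working model multiplies the signal strength by $(\chi^2_p/p)^{1/2}$. The variable $\frac{\sqrt n}2\log(\chi_p^2/p)$ converges to $\eta_2$ in total variation.

For (F2), write $\bz=\bar z\one+\bz^\circ$ with $\bz^\circ\perp\one$. In both models the pair $(\bm\Pi,\bz^\circ/|\bz^\circ|)$ is independent of $(\bar z,|\bz^\circ|)$, and its law is invariant under rotations fixing $\one$. These rotations act transitively on such pairs, so the pair has the same law in both models. The variables $\bar z$ and $|\bz^\circ|^2$ are independent, with laws
\[
\mathcal N(0,\sigma^2/n),\ \ \sigma^2\chi^2_{n-1}\quad\text{under }Q;\qquad\mathcal N(0,\sigma^2/d),\ \ \sigma^2(n/d)\chi^2_p\quad\text{under }P .
\]
The two density ratios are maximal at $\bar z=0$ and at $|\bz^\circ|^2=n\sigma^2$, and they are bounded there by Stirling's formula. This proves the last claim.

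The vector $\sqrt n\,\big(\bar z,\log\{|\bz^\circ|/(\sigma\sqrt n)\}\big)$ converges in total variation to a centred Gaussian vector. Its covariance is $\mathrm{diag}(\sigma^2,1/2)$ under $Q$, and $1/\zeta$ times this under $P$. The same holds with the signal strength of $\theta_n(h)$ in place of $\sigma$. Adding $\eta$ to $h$ affects the data as replacing $\bz$ by $\rme^{\eta_2/\sqrt n}\bz+\eta_1\one/\sqrt n$ does, and this shifts the limit by $\eta$. By (\ref{eta}) the two limits then agree.

In both cases, mutual contiguity follows from the mixture formula and the mutual contiguity of the $Q_{n,\theta_n(\eta)}$.
\end{proof}

\section{PROOF OF THE POSTERIOR CENTRAL LIMIT THEOREM}
\label{app:clt}

Let $\mathcal E$ be the class of smooth functions on $\mathbb R^d$ that grow at most exponentially, together with each of their derivatives.

\begin{lemma}[POISSON EQUATION]\label{lem:poisson}
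Let $H\in\mathcal E$ with $\nabla^2H\succeq\kappa\bm I$, $\kappa>0$. Let $\mu\propto\rme^{-H}$ and $L\phi=\mathrm{tr}\,\nabla^2\phi-(\nabla H)'\nabla\phi$. For $f\in\mathcal E$, the equation $-L\phi=f-\av f$ has a solution in $\mathcal E$, unique up to a constant. Write $\bu=\mathcal Gf=\nabla\phi$. For $g\in\mathcal E$ and $k\ge2$,
\begin{align}
\Cov_\mu(f,g)&=\av{\bu'\nabla g},\label{hs}\\
\|\bu\|_k&\le\min\big\{\kappa^{-1}\|\nabla f\|_k,\ 2\kappa^{-1/2}\|f\|_k\big\},\label{grad}\\
\|\nabla\bu\|_k&\le(2\kappa)^{-1}\big\|\nabla^2f-\nabla^3H[\bu]\big\|_k .\label{hess}
\end{align}
Here $\|\cdot\|_k$ is the $L^k(\mu)$ norm of the Euclidean norm or of the operator norm.
\end{lemma}
\begin{proof}
Let $\balpha_t$ be the diffusion with generator $L$, and $\mathsf P_t$ its semigroup. Its Jacobian with respect to the starting point solves $\dot{\mathbf J}_t=-\nabla^2H(\balpha_t)\mathbf J_t$, so $\|\mathbf J_t\|\le\rme^{-\kappa t}$. Comparison with a stationary solution driven by the same noise gives $\sup_t\E\rme^{\lambda|\balpha_t|}\le C\rme^{\lambda|\balpha_0|}$ for each $\lambda>0$. The higher derivatives of the flow solve the same linear equation, with forcing terms that contain at least two derivatives of lower order. By induction they are $O(\rme^{C|\balpha_0|-\kappa t})$ in every $L^k$. The constants here may depend on $d$ and $H$.

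Thus $\phi=\int_0^\infty(\mathsf P_tf-\av f)\rmd t$ is a solution in $\mathcal E$. Integration by parts gives (\ref{hs}) and uniqueness. The Bakry--\'Emery bounds \cite[Thms.~3.2.4 and 4.7.2]{BGL} read
\[
|\nabla\mathsf P_tf|\le\rme^{-\kappa t}\mathsf P_t|\nabla f|,\qquad|\nabla\mathsf P_tf|^2\le\frac{\kappa}{\rme^{2\kappa t}-1}\mathsf P_t(f^2).
\]
Integrating in $t$, and using that $\mathsf P_t$ contracts $L^k(\mu)$ and $L^{k/2}(\mu)$, gives (\ref{grad}).

Differentiating the equation twice shows that $\mathbf M=\nabla\bu$ satisfies $-L\mathbf M+\nabla^2H\,\mathbf M+\mathbf M\nabla^2H=\mathbf S$, where $\mathbf S=\nabla^2f-\nabla^3H[\bu]$. It\^o's formula for $\mathbf J_t'\mathbf M(\balpha_t)\mathbf J_t$ gives $\mathbf M(\balpha_0)=\int_0^\infty\E[\mathbf J_t'\mathbf S(\balpha_t)\mathbf J_t]\rmd t$, and (\ref{hess}) follows.
\end{proof}

\subsection{Coordinates and deleted systems}

We use coordinates in which the subjects have independent covariate vectors. In (R) put $\bx_i=\bX_i/\sqrt p$ and $(a_0,a_1)=(1,0)$. In (R*) put $\bx_i=(1,\bX_i')'/\sqrt p$ and $(a_0,a_1)=(0,d/n)$. Let $\bm\Omega=a_0\bm I+a_1\sum_i\bx_i\bx_i'$. We may take $\bgamma=\bm\Omega^{1/2}\balpha$ and $z_i=\bx_i'\balpha$, where $\balpha\sim\mathcal N(\bm0,\sigma^2\bm\Omega^{-1})$ given the covariates and censoring times. The posterior of $\balpha$ is $\mu\propto\rme^{-H}$, and with $F=F_w$,
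\begin{align*}
H&=\frac{a_0|\balpha|^2}{2\sigma^2}+\sum_ig_i(z_i),&g_i(z)&=\Lambda(T_i)\rme^z-\Delta_iz+\frac{a_1z^2}{2\sigma^2},\\
F&=\frac1{\sqrt n}\Big\{\frac{a_0c|\balpha|^2}{\sigma^2}+\sum_if_i(z_i)\Big\},&f_i(z)&=\frac{a_1cz^2}{\sigma^2}-B(T_i)\rme^z .
\end{align*}
Dots denote derivatives in $z$. The norm $\|\sum_i\bx_i\bx_i'\|$ is bounded in every $L^k$.

Lemma \ref{lem:poisson} applies with $\kappa=\lambda_{\min}(\bm\Omega)/\sigma^2$, and $1/\kappa$ is bounded in every $L^k$. This is trivial in (R). In (R*), rotational invariance lets us replace the column $\one$ by a Gaussian column rescaled to length $\sqrt n$. For an $n\times d$ Gaussian matrix we have $P[s_{\min}\le t]\le\{\rme t\sqrt n/(n-d+1)\}^{n-d+1}$ \cite[Prop.~A.3]{HMT}, which gives the claim. The same argument applies after deleting one or two subjects.

Write $Z\prec\epsilon_n$ if $\|Z\|_{L^k}\le C_{k,\delta}\,n^\delta\epsilon_n$ for all $k$, all $\delta>0$ and large $n$. This relation is preserved by products, by conditional expectations, and by maxima over $n$ identically distributed variables. Functions of $\balpha$ are evaluated at the true $\balpha$. Its conditional law given $\mathcal D$ is $\mu$, so $\E|Z|^k=\E\av{|Z|^k}$, and (\ref{grad}), (\ref{hess}) yield bounds of type $\prec$. By Lemma \ref{lem:K}, $f_i$, $g_i$ and their derivatives at $z_i$ are $\prec1$. Therefore
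\begin{equation}\label{Fb}
|\nabla F|\prec1,\qquad\|\nabla^2F\|\prec n^{-1/2},\qquad|\bu|\prec1\quad\text{for }\bu=\mathcal GF .
\end{equation}
In fact $|\nabla F|^2\le Cn^{-1}\{a_0|\balpha|^2+\|\sum_i\bx_i\bx_i'\|\sum_i\dot f_i^2\}$ is bounded in every $L^k$. By the Poincar\'e inequality $\Var_\mu f\le\kappa^{-1}\av{|\nabla f|^2}$, so is $v:=\Var_\mu F$.

A superscript $i$ means that term $i$ is deleted from $\bm\Omega$, $H$ and $F$, with all constants unchanged. This defines $\mu^i$, $\av\cdot_i$, $L^i$, $\mathcal G^i$, $\bu^i$ and $v^i$. Let $P^i$ be the joint law obtained by using $\bm\Omega^i$ in the prior. Under $P^i$, the measure $\mu^i$ is the posterior given the data of the other subjects, and $\bx_i$ is independent of those data and of $\balpha$. Moreover
\[
\frac{\rmd P}{\rmd P^i}=\big(1+a_1\bx_i'(\bm\Omega^i)^{-1}\bx_i\big)^{1/2}\rme^{-a_1z_i^2/(2\sigma^2)}
\]
is bounded in $L^2(P^i)$. The sub-Gaussian bound on $\sqrt p\,\bx_i$ and Cauchy--Schwarz now give the following rule. For any vector $\mathbf y$ that depends only on $\balpha$ and on the data of the other subjects,
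\begin{equation}\label{fresh}
|\mathbf y|\prec\epsilon_n\text{ under }P^i\quad\Longrightarrow\quad\bx_i'\mathbf y\prec n^{-1/2}\epsilon_n\text{ under }P .
\end{equation}

\subsection{Gaussianity given the data}

The bounds (\ref{Fb}) hold for the deleted system under $P^i$. So $\bx_i'\bu^i\prec n^{-1/2}$ by (\ref{fresh}). Since $L=L^i-\dot g_i\bx_i'\nabla$, subtracting the two Poisson equations gives the identity
\[
\bu-\bu^i=\mathcal G\big(n^{-1/2}f_i-\dot g_i\,\bx_i'\bu^i\big).
\]
The argument of $\mathcal G$ is $\prec n^{-1/2}$. The second bound in (\ref{grad}) gives $|\bu-\bu^i|\prec n^{-1/2}$. As $|\bx_i|\prec1$, we obtain
\begin{equation}\label{deloc}
\max_i|\bx_i'\bu|\prec n^{-1/2}.
\end{equation}
Hence $\nabla^3H[\bu]=\sum_i\dddot g_i\,(\bx_i'\bu)\,\bx_i\bx_i'$ has norm $\prec n^{-1/2}$. Put $\Gamma=\bu'\nabla F$. By (\ref{hess}) and (\ref{Fb}),
\begin{equation}\label{small}
\|\nabla\bu\|\prec n^{-1/2},\qquad|\nabla\Gamma|\prec n^{-1/2}.
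\end{equation}
By (\ref{hs}), $\av\Gamma=v$, and $\chi(t)=\av{\rme^{\mathrm it\bar F}}$ has derivative $-t\av{\Gamma\rme^{\mathrm it\bar F}}$. Integrating this equation and using the Poincar\'e inequality,
\begin{equation}\label{cf}
|\chi(t)-\rme^{-t^2v/2}|\le\tfrac12t^2(\Var_\mu\Gamma)^{1/2}\prec n^{-1/2}.
\end{equation}

\subsection{Concentration of the posterior variance}

We first prove that
\begin{equation}\label{infl}
v-v^i\prec n^{-1}.
\end{equation}
The previous subsection applies to the deleted system, by deleting a second subject. So (\ref{small}) holds for $\bu^i$ and $\Gamma^i$ under $P^i$, and $|\mathcal G^i\Gamma^i|\prec n^{-1/2}$ by (\ref{grad}).

The density $G=\rmd\mu/\rmd\mu^i\propto\rme^{-g_i(z_i)}$ belongs to $\mathcal E$ and has gradient $-\dot g_i\bx_iG$. By (\ref{hs}) for $\mu^i$,
\[
\av f-\av f_i=-\av{\dot g_i\,\bx_i'\mathcal G^if},\qquad f\in\mathcal E .
\]
Put $\bar F^i=F^i-\av{F^i}_i$. Taking $f=F^i$ and $f=\Gamma^i$, rule (\ref{fresh}) gives $\av{\bar F^i}\prec n^{-1/2}$ and $\av{\Gamma^i}-v^i\prec n^{-1}$. Two further applications of (\ref{hs}) for $\mu^i$ give
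\begin{align*}
\av{(\bar F^i)^2}&=\av{\Gamma^iG}_i+\av{\bar F^i\,(\bu^i)'\nabla G}_i\\
&=\av{\Gamma^i}+\big\langle(\dot g_i^2-\ddot g_i)(\bx_i'\bu^i)^2-\dot g_i\,\bx_i'(\nabla\bu^i)\bu^i\big\rangle .
\end{align*}
The last average is $\prec n^{-1}$ by (\ref{fresh}). Thus $\Var_\mu F^i-v^i\prec n^{-1}$. Finally, by (\ref{hs}) and (\ref{deloc}),
\[
v-\Var_\mu F^i=2n^{-1/2}\av{\dot f_i\,\bx_i'\bu}-n^{-1}\Var_\mu f_i\prec n^{-1}.
\]
This proves (\ref{infl}). Put $q=\arctan v$ and $q^i=\arctan v^i$, so that $\sum_i(q-q^i)^2\prec n^{-1}$.

In (R) the subjects are independent given $\balpha$. The Efron--Stein inequality gives $\E\,\Var(q|\balpha)\le\sum_i\E(q-q^i)^2\to0$. The residual $M_i=\Delta_i-\Lambda(T_i)\rme^{z_i}$ has mean zero given $\balpha$, $\bx_i$ and the other subjects. Differentiating the likelihood therefore gives
\[
\nabla_{\balpha}\E[q|\balpha]=\E\Big[q\sum_iM_i\bx_i\,\Big|\,\balpha\Big]=\E\Big[\sum_i(q-q^i)M_i\bx_i\,\Big|\,\balpha\Big].
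\]
The squared norm of the last sum is at most $\|\sum_i\bx_i\bx_i'\|\sum_i(q-q^i)^2M_i^2\prec n^{-1}$. The Gaussian Poincar\'e inequality yields $\Var\,\E[q|\balpha]\to0$. So $\Var\,q\to0$.

In (R*), $v$ and $v^i$ do not change under linear changes of the coordinates $\balpha$, so they are functions of $(\bK,(T_j,\Delta_j)_j)$. In (F2) the subjects are independent. By Efron--Stein and Lemma \ref{lem:mix}, $\Var_Qq\le C\sum_i\E_P(q-q^i)^2\to0$. By contiguity, $q-\E_Qq\to0$ in $P$-probability.

In both cases $v$ is bounded in $L^2$ and asymptotically non-random. Hence $v-V_n(w,w)\to0$ in probability. Together with (\ref{cf}) this proves Proposition \ref{prop:clt}. \qed

\section{THE STARTING VALUE}
\label{app:init}

\begin{proposition}[$\sqrt n$-CONSISTENCY]\label{prop:init}
In (R) and (R*), $\sup_t|\tilde\Lambda(t)-\Lambda(t)|+|\log(\tilde\sigma/\sigma)|=O_P(n^{-1/2})$, uniformly over all $\theta$ with $(\Lambda(\tau),\sigma)$ in a compact subset of $(0,\infty)^2$.
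\end{proposition}
\begin{proof}
Let $\mathcal C$ denote all covariates and censoring times. Given $\mathcal C$ we have $\bz\sim\mathcal N(\bm0,\sigma^2\bK)$, and given $(\mathcal C,\bz)$ the outcomes are independent. Let $a_i=a(T_i,\Delta_i)$ with $a$ bounded. Given $C_i$, it is a bounded function of $\log E_i-z_i$, with $E_i$ standard exponential. So $r_i(z)=\E[a_i|C_i,z_i=z]$ is a convolution with the Gumbel density, and its derivatives of each order are bounded by a constant times $\sup|a|$. In particular, the conditional means of $r_i(z_i)$ and $\dot r_i(z_i)$ change by $O(|K_{ii}-1|)$ when $z_i$ is replaced by $\sigma N$.

\emph{The marginal survival function.} Put $S(t)=\mathcal L(\Lambda(t),\sigma)$, $G_n(t)=n^{-1}\sum_i\one[C_i\ge t]$ and $\bar Y(t)=n^{-1}\sum_i\one[T_i\ge t]$. We claim that, uniformly in $t$,
\begin{equation}\label{NY}
\bar N(t)=-\int_0^tG_n\,\rmd S+O_P(n^{-1/2}),\qquad\bar Y(t)=G_n(t)S(t)+O_P(n^{-1/2}).
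\end{equation}
First, the maximal inequality for independent indicators of half-lines shows that $\bar N$ and $\bar Y$ are uniformly within $O_P(n^{-1/2})$ of their means given $(\mathcal C,\bz)$. These means are
\[
\frac1n\sum_i\big(1-\exp\{-\Lambda(t\wedge C_i)\rme^{z_i}\}\big),\qquad\frac1n\sum_i\one[C_i\ge t]\exp\{-\Lambda(t)\rme^{z_i}\}.
\]
Second, let $\varrho(t_1,t_2)=|\Lambda(t_1)-\Lambda(t_2)|+|G_n(t_1)-G_n(t_2)|^{1/2}$. The increment of either mean between $t_1$ and $t_2$ has a $\bz$-gradient of squared norm at most $Cn^{-1}\varrho(t_1,t_2)^2(1+n^{-1}\sum_i\rme^{2z_i})$. By the Gaussian Poincar\'e inequality in $L^4$, the centred increment has conditional $L^4$ norm at most $O_P(n^{-1/2})\varrho(t_1,t_2)$. The covering numbers of $\varrho$ are $O(\epsilon^{-2})$. Chaining \cite[Thm.~2.2.4]{VW} thus bounds the deviation from the mean given $\mathcal C$ by $O_P(n^{-1/2})$, uniformly in $t$. Third, replacing each $z_i$ by $\sigma N$ costs $Cn^{-1}\sum_i|K_{ii}-1|=O_P(n^{-1/2})$. This proves (\ref{NY}). Integration by parts in $-\log\tilde S=\int\rmd\bar N/\bar Y$ now gives $\sup_t|\log\tilde S-\log S|=O_P(n^{-1/2})$.

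\emph{Quadratic forms.} Let $\mathbf D$ be symmetric and $\mathcal C$-measurable, with zero diagonal. Efron--Stein given $(\mathcal C,\bz)$, followed by the Gaussian Poincar\'e inequality for $\sum D_{ij}r_i(z_i)r_j(z_j)$, gives
\begin{equation}\label{quad}
\Var\Big(\sum_{i,j}D_{ij}a_ia_j\,\Big|\,\mathcal C\Big)\le Cn\|\mathbf D\|^2(1+\|\bK\|).
\end{equation}
The matrices with off-diagonal entries $K_{ij}$ and $K_{ij}^2$ have norms at most $\|\bK\|$ and $\|\bK\|^2$. For $i\ne j$, Gaussian interpolation in the covariance of $(z_i,z_j)$ gives
\begin{equation}\label{pair}
\E[a_ia_j|\mathcal C]=\E[r_i|\mathcal C]\,\E[r_j|\mathcal C]+\sigma^2K_{ij}\,\E[\dot r_i|\mathcal C]\,\E[\dot r_j|\mathcal C]+O(K_{ij}^2).
\end{equation}

\emph{The equation at the true $\sigma$.} The functions $u$ and $\varphi$ are continuously differentiable on $(0,1]\times(0,\infty)$. Hence replacing $\tilde S$ by $S$ changes either side of the first equation of (\ref{init}), evaluated at $\sigma$, by $O_P(\sqrt n)$.

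If a subject has predictor $x+\sigma N$, then $\Delta+\log\mathcal L(\Lambda(T)\rme^x,\sigma)$ has mean zero given the censoring time, for every $x$. Take $a=\Delta+\log S(T)$. This identity at $x=0$, and its derivative there, give
\[
\E_Nr_i(\sigma N)=0,\qquad\sigma\,\E_N\dot r_i(\sigma N)=\rho_i ,
\]
where $\rho_i$ is the mean of $\varphi(S(T),\sigma)$ for a subject with predictor $\sigma N$ and censoring time $C_i$. By (\ref{quad}) and (\ref{pair}), both sides of the equation equal
\[
\sum_{i\ne j}K_{ij}^2\rho_i\rho_j+O_P(\sqrt n)+O\Big(\|\bK\|\sum_i(K_{ii}-1)^2+\|\bK\|^2\sum_i|K_{ii}-1|+\sum_{i\ne j}|K_{ij}|^3\Big).
\]
By Lemma \ref{lem:K} they differ by $O_P(\sqrt n)$.

\emph{Monotonicity.} For $y<1$ we have $\varphi(y,\sigma)>0$. Put $\varpi=u\rme^{\sigma N}\exp(-u\rme^{\sigma N})$ with $u=u(y,\sigma)$. Implicit differentiation gives
\[
y\,\partial_\sigma\varphi=\E[\varpi N^2]-\E[\varpi N]^2/\E\varpi>0 .
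\]
So the right-hand side of the equation is non-decreasing in $\tilde\sigma$. With probability tending to one, its derivative on $[\sigma/2,2\sigma]$ is at least a constant times $\sum_{i\ne j}K_{ij}^2\one[T_i=T_j=\tau]$. By (\ref{quad}) and (\ref{pair}), this sum equals
\[
S(\tau)^2\sum_{i\ne j}K_{ij}^2\one[C_i=C_j=\tau]+O_P(\sqrt n).
\]
By Efron--Stein given $\bX$, it is at least $S(\tau)^2c_0^2\sum_{i\ne j}K_{ij}^2-O_P(\sqrt n)$, which is of order $n$. Hence $\tilde\sigma-\sigma=O_P(n^{-1/2})$, and the bound for $\tilde\Lambda=u(\tilde S,\tilde\sigma)$ follows. All constants depend on $\theta$ only through upper and lower bounds on $\Lambda(\tau)$ and $\sigma$.
\end{proof}

The three steps leading to (\ref{NY}) also apply to $n^{-1}\sum_ia(T_i)\rme^{z_i}$, with Chebyshev's inequality in place of the maximal inequalities. They show that this average converges in $L^1$ to the mean for a subject with predictor $\sigma N$ independent of $C$. Write $\hat s$ for $\hat s_\theta$ at the true value. By monotonicity in $t$ and Jensen's inequality,
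\begin{equation}\label{lln}
\frac1n\sum_i\one[T_i\ge t]\rme^{z_i}\to s(t),\qquad\hat s(t)\to s(t),\qquad\bar N(t)\to\int_0^ts\,\rmd\Lambda ,
\end{equation}
uniformly in $t$ and in probability.

\section{PROOF OF THEOREM \ref{thm:lan}}
\label{app:lan}

Put $\|w\|_n^2=c^2+\{n^{-1}\sum_iB(T_i)^4\}^{1/2}$. By Cauchy--Schwarz,
\begin{equation}\label{gradF}
|\nabla_{\bgamma}F_w|^2\le C(1+\|\bK\|)\,\Theta\,\|w\|_n^2,\qquad\Theta=1+\frac1n\Big(|\bgamma|^2+\sum_i\rme^{4z_i}\Big).
\end{equation}
Since $K_{11}\to1$, the law of $T_1$ converges in total variation to a law $\nu$. The Poincar\'e inequality gives
\[
\limsup_nV_n(w,w)\le C\|w\|_*^2,\qquad\|w\|_*^2=c^2+\|B\|^2_{L^4(\nu)} .
\]
The space $\mathbb B$ is separable for $\|\cdot\|_*$. By a diagonal argument we may pass to a subsequence along which $V_n\to V$ pointwise on $\mathbb B\times\mathbb B$. The form $V$ is non-negative and $\|\cdot\|_*$-continuous. Define
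\[
I(h,\tilde h)=J(h,\tilde h)-V(Wh,W\tilde h).
\]
Then $I\le J$, and $\E U_n(h)^2=\E\mathcal S_n(h)^2-V_n(Wh,Wh)\to I(h,h)$.

\emph{The expansion.} Let $Z_n$ be the likelihood ratio of $(\mathcal D,\bgamma)$ between $\theta_n(h)$ and $\theta$. Explicitly,
\[
\log Z_n=\sum_i\Big\{\frac{\Delta_ib(T_i)}{\sqrt n}-\rme^{z_i}\int_0^{T_i}(\rme^{b/\sqrt n}-1)\rmd\Lambda\Big\}-\frac{cd}{\sqrt n}-\frac{|\bgamma|^2}{2\sigma^2}\big(\rme^{-2c/\sqrt n}-1\big).
\]
By (\ref{lln}) this is $\mathcal S_n(h)-J(h,h)/2+o_P(1)$. Given $(\mathcal C,\bgamma)$, the first part of $\mathcal S_n(h)$ is a counting process martingale. Its jumps are $O(n^{-1/2})$ and its predictable variation tends to $\int b^2s\,\rmd\Lambda$. The second part is a centred chi-square variable. Hence $\mathcal S_n(h)\to\mathcal N(0,J(h,h))$ in law. The limit of $Z_n$ has mean one, so $Z_n$ is uniformly integrable.

The likelihood ratio of $\mathcal D$ is $\av{Z_n}$. For fixed $M$, Proposition \ref{prop:clt} gives
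\[
\av{Z_n\wedge M}=\E_N\Big[M\wedge\exp\big\{U_n(h)+V(Wh,Wh)^{1/2}N-J(h,h)/2\big\}\Big]+o_P(1).
\]
Let $M\to\infty$, using uniform integrability and the tightness of $U_n(h)$. We obtain $\av{Z_n}=\exp\{U_n(h)-I(h,h)/2\}+o_P(1)$. The variables $\av{Z_n}$ are uniformly integrable with mean one. Applying this to $th$ shows that every weak limit $U$ of $U_n(h)$ satisfies $\E\rme^{tU}=\rme^{t^2I(h,h)/2}$ for all real $t$. So $U\sim\mathcal N(0,I(h,h))$.

\emph{The lower bound on $I$.} By Proposition \ref{prop:init} there is $M$, independent of $h$, with the following property. For large $n$, the estimator $\tilde\theta$ lies within $M/\sqrt n$ of $\theta_n(h)$ with $P_{n,\theta_n(h)}$-probability at least $3/4$. If $\|Wh\|=3M$, the total variation distance between $P_{n,\theta}$ and $P_{n,\theta_n(h)}$ is therefore eventually at least $1/2$. By the expansion this forces $I(h,h)\ge1$. Homogeneity and density give $I(h,h)\ge\|Wh\|^2/(9M^2)$ on $\mathbb H$, so $I(h,h)>0$ for $h\ne0$.

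The map $W:\mathbb H\to\mathbb B$ is compact by Arzel\`a--Ascoli. In the inner product $J$, the form $J-I$ is therefore given by a compact non-negative operator. Its norm is an eigenvalue or zero, and it is smaller than one because $I(h,h)>0$. Hence $I\ge\epsilon_0J$. \qed

\section{CONVERGENCE OF THE ITERATION}
\label{app:em}

We represent a parameter near $\theta$ by $w=(B,c)\in\mathbb B$. Its cumulative hazard is $\Lambda+B/\sqrt n$, and its inverse squared signal strength is $\sigma^{-2}(1-2c/\sqrt n)$. On bounded sets, $c$ equals $\sqrt n$ times the change in $\log\sigma$ up to $O(n^{-1/2})$. Let $\mathcal B_n(R)$ be the convex set of $w$ with $\|w\|\le R$ and $\Lambda+B/\sqrt n\ge0$. For these $w$, the measure (\ref{post}) is exactly $\mu_w\propto\rme^{F_w}\mu$. Hence
\begin{equation}\label{resp}
D_n(\tilde w,w):=\av{F_{\tilde w}}_w-\av{F_{\tilde w}}=\int_0^1\Cov_{tw}(F_{\tilde w},F_w)\,\rmd t .
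\end{equation}

\begin{lemma}[UNIFORM VARIANCE BOUND]\label{lem:unif}
There is $\Xi_n=O_P(1)$ such that for each $R$, with probability tending to one, $\Var_wF_{\tilde w}\le\Xi_n\|\tilde w\|_n^2$ for all $w\in\mathcal B_n(R)$ and all $\tilde w\in\mathbb B$. On this event $|D_n(\tilde w,w)|\le\Xi_nR\|\tilde w\|_n$.
\end{lemma}
\begin{proof}
For large $n$, the potential of $\mu_w$ has Hessian at least $\bm I/(2\sigma^2)$. By the Poincar\'e inequality and (\ref{gradF}) it suffices to bound $\av\Theta_w$. Strong log-concavity gives
\[
\av{|\bgamma|^2}_w\le|\av{\bgamma}_w|^2+2\sigma^2d,\qquad\av{\rme^{4z_i}}_w\le\exp\{4\av{z_i}_w+16\sigma^2\|\bK\|\}.
\]
Suppose that $|\av{\bgamma}_w-\av{\bgamma}|^2\le\log n$. Then $\sum_i(\av{z_i}_w-\av{z_i})^2\le\|\bK\|\log n$, so at most $\|\bK\|\log n$ of these differences exceed one. Their contribution to $n^{-1}\sum_i\rme^{4\av{z_i}_w}$ is at most
\[
n^{-1}\|\bK\|\log n\ \rme^{4\sqrt{\|\bK\|\log n}}\max_i\av{\rme^{4z_i}}=o_P(1).
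\]
The other terms contribute at most $\rme^4\av\Theta$. This gives the variance bound for all such $w$, with a $\Xi_n=O_P(1)$ that does not depend on $R$.

As long as the supposition holds at $tw$, we have
\[
\Big|\frac{\rmd}{\rmd t}\av{\bgamma}_{tw}\Big|=|\Cov_{tw}(\bgamma,F_w)|\le(2\sigma^2\Xi_n)^{1/2}R .
\]
With probability tending to one this is smaller than $\sqrt{\log n}$. By continuity the supposition then holds up to $t=1$.
\end{proof}

Call random sets $\mathcal K_n\subset\mathcal B_n(R)$ \emph{asymptotically compact} if for each $\epsilon>0$ there is a fixed finite subset of $\mathbb B$ whose $\epsilon$-neighbourhood contains $\mathcal K_n$ with probability at least $1-\epsilon$, for large $n$. Put $e_t=(\one_{[t,\tau]},0)$ and $e_\star=(0,1)$.

\begin{lemma}[LINEAR RESPONSE]\label{lem:resp}
If $\mathcal K_n$ is asymptotically compact, then $\sup_{w\in\mathcal K_n}|D_n(\tilde w,w)-V(\tilde w,w)|\to0$ in probability for each $\tilde w\in\mathbb B$. The convergence is uniform over $\tilde w\in\{e_t:0\le t\le\tau\}$.
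\end{lemma}
\begin{proof}
Apply Proposition \ref{prop:clt} to linear combinations of $\tilde w$ and the elements of a finite net, and use Lemma \ref{lem:unif} at $w=0$. It follows that the $\mu$-law of $(\bar F_{\tilde w},\bar F_w)$ approaches the centred Gaussian law with covariance given by $V$. The convergence is in the bounded Lipschitz metric, in probability and uniformly over $\mathcal K_n$.

Work on the event of Lemma \ref{lem:unif} with $\Xi_n\le M$. For $0\le t\le1$ we have $1\le\av{\rme^{t\bar F_w}}\le\rme^{MR^2/2}$, and $\av{\bar F_{\tilde w}^2}_{tw}$ is bounded. For fixed $t<1$, the variable $\rme^{t\bar F_w}$ is bounded in $L^{1/t}(\mu)$, hence uniformly integrable. By Cauchy--Schwarz, so is $\bar F_{\tilde w}\rme^{t\bar F_w}$. Evaluating the Gaussian integrals gives, uniformly in $w$,
\[
D_n(\tilde w,tw)=\av{\bar F_{\tilde w}\rme^{t\bar F_w}}\big/\av{\rme^{t\bar F_w}}=tV(\tilde w,w)+o_P(1).
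\]
By (\ref{resp}) the left side is Lipschitz in $t\in[0,1]$, so we may let $t\uparrow1$.

For the last claim, choose a finite partition of $[0,\tau]$ with $\nu((t_j,t_{j+1}))\le\epsilon$. For $t_j<t\le t_{j+1}$, both $\|e_t-e_{t_{j+1}}\|_n$ and $\|e_t-e_{t_{j+1}}\|_*$ are at most $\epsilon^{1/4}+o_P(1)$. Conclude by Lemma \ref{lem:unif} and the continuity of $V$.
\end{proof}

\subsection{One step from the true value}

Let $\Phi_n$ be the map (\ref{em}) in the coordinates $w$. Let $\mathbb M_n(t)=\mathcal S_n(\one_{[0,t]},0)$. By Rebolledo's theorem (see \cite{AG}) and (\ref{lln}), this martingale converges to a continuous Gaussian process. By Doob's inequality its supremum is bounded in $L^2$. The modulus of continuity is a seminorm, so Jensen's inequality shows that
\[
\hat{\mathbb M}_n(t):=\av{\mathbb M_n(t)}=\sqrt n\Big\{\bar N(t)-\int_0^t\hat s\,\rmd\Lambda\Big\}
\]
is bounded in probability and asymptotically equicontinuous.

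The first component of $\Phi_n(0)$ is $\int_0^\cdot\rmd\hat{\mathbb M}_n/\hat s$. The function $1/\hat s-1/s$ tends to zero uniformly and has total variation $O_P(1)$. Approximate $\hat{\mathbb M}_n$ by a step function on a fixed grid, and integrate the remainder by parts. This gives
\begin{equation}\label{xi}
\Phi_n(0)=\xi_n+o_P(1),\qquad\xi_n=\Big(\int_0^\cdot\frac{\rmd\hat{\mathbb M}_n}{s},\ \frac{U_n(0,1)}{2\zeta}\Big).
\end{equation}
Integration by parts also shows that $\xi_n$ is bounded in probability and asymptotically equicontinuous.

For $\psi=(\pi,a)$, define the bounded direction $\psi^J=(\pi([\cdot,\tau])/s,\ a/(2\zeta))$. Since $U_n(b,0)=\int b\,\rmd\hat{\mathbb M}_n$, Fubini's theorem gives
\begin{equation}\label{riesz}
\psi(Wh)=J(\psi^J,h),\qquad\psi(\xi_n)=U_n(\psi^J).
\end{equation}

\subsection{Linearization and iteration}

Since $\sqrt n(\hat s-\hat s_w)(t)=D_n(e_t,w)$, we have, uniformly on $\mathcal B_n(R)$,
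\begin{equation}\label{step}
\Phi_n(w)-\Phi_n(0)=\Big(\int_0^\cdot\frac{D_n(e_t,w)}{\hat s(t)\hat s_w(t)}\rmd\bar N(t),\ \frac{n}{2d}D_n(e_\star,w)+O_P(n^{-1/2})\Big).
\end{equation}
By Lemma \ref{lem:unif}, with probability tending to one the norm of (\ref{step}) is at most $C\Xi_nR+1$, and the increments of its first component are at most $C\Xi_nR$ times those of $\bar N$. By Arzel\`a--Ascoli, the sets $\mathcal K_n(R)=\Phi_n(\mathcal B_n(R))\cap\mathcal B_n(R)$ are asymptotically compact.

Define bounded operators $\mathcal U:\mathbb B\to\mathbb H$ and $\mathcal T:\mathbb B\to\mathbb B$ by
\[
\mathcal Uw=\Big(t\mapsto\frac{V(e_t,w)}{s(t)},\ \frac{V(e_\star,w)}{2\zeta}\Big),\qquad\mathcal T=W\mathcal U .
\]
On the partitions used in Lemma \ref{lem:resp}, the functions $V(e_t,w)/s(t)^2$ are approximated by step functions, uniformly over $\|w\|\le R$. So Lemma \ref{lem:resp}, (\ref{lln}), (\ref{xi}) and (\ref{step}) give
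\begin{equation}\label{lin}
\epsilon_n(R):=\sup_{w\in\mathcal K_n(R)}\|\Phi_n(w)-\xi_n-\mathcal Tw\|\xrightarrow{P}0 .
\end{equation}

Since $Wh=\int b(t)e_t\,\rmd\Lambda(t)+ce_\star$ and $V$ is $\|\cdot\|_*$-continuous, we have $J(\mathcal Uw,h)=V(w,Wh)$. Thus $\mathcal UW$ represents $J-I$ in the inner product $J$, and its norm is at most $1-\epsilon_0$. As $\mathcal T^k=W(\mathcal UW)^{k-1}\mathcal U$, the constant $C_{\mathcal T}=\sum_{k\ge0}\|\mathcal T^k\|$ is finite.

Let $w_0,w_1,\dots$ be the iterates. By Proposition \ref{prop:init} and (\ref{step}), for large $M$ the norms of $w_0$, $w_1$ and $\xi_n$ are at most $M$ with probability close to one. Take $R=C_{\mathcal T}(2M+1)$ and suppose also that $\epsilon_n(R)\le1$. If $w_0,\dots,w_k\in\mathcal B_n(R)$, then $w_1,\dots,w_k\in\mathcal K_n(R)$. By (\ref{lin}),
\[
\Big\|w_{k+1}-\sum_{j<k}\mathcal T^j\xi_n-\mathcal T^kw_1\Big\|\le C_{\mathcal T}\,\epsilon_n(R),
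\]
and so $w_{k+1}\in\mathcal B_n(R)$. By induction the bound holds for all $k\ge1$. Therefore, for any $k_n\to\infty$,
\begin{equation}\label{final}
\sqrt n(\hat\Lambda-\Lambda,\log\hat\sigma-\log\sigma)=(\mathrm{Id}-\mathcal T)^{-1}\xi_n+o_P(1),
\end{equation}
and this sequence is asymptotically tight.

\subsection{Identification of the limit}

Let $h_\psi\in\mathbb H$ solve $I(h_\psi,h)=\psi(Wh)$ for all $h$. Then $v_\psi=I(h_\psi,h_\psi)$. Define $\tilde\psi(w)=\psi(w)+V(Wh_\psi,w)$. By $\|\cdot\|_*$-continuity, $\tilde\psi$ is again given by a finite measure and a constant.

We have $\tilde\psi(Wh)=J(h_\psi,h)$. So $h_\psi=\tilde\psi^J$ is a bounded direction. Moreover $\tilde\psi(\mathcal Tw)=J(h_\psi,\mathcal Uw)=V(Wh_\psi,w)$, which means $\tilde\psi\circ(\mathrm{Id}-\mathcal T)=\psi$. By (\ref{riesz}) and (\ref{final}),
\begin{equation}\label{alin}
\mathcal Z_n:=\sqrt n\{\psi(\hat\theta)-\psi(\theta)\}=\tilde\psi(\xi_n)+o_P(1)=U_n(h_\psi)+o_P(1).
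\end{equation}
With Theorem \ref{thm:lan} and tightness, this proves the weak convergence in Theorem \ref{thm:eff}.

\section{PROOFS OF THE EFFICIENCY STATEMENTS}
\label{app:eff}

\subsection{The risk of the estimator}

By (\ref{alin}) and Le Cam's third lemma, $\mathcal Z_n\to\mathcal N(\psi(Wh),v_\psi)$ under $P_{n,\theta_n(h)}$. This remains true along $h_n\to h$ in a finite dimensional space, because the expansion of $\log Z_n$ shows that $\|P_{n,\theta_n(h_n)}-P_{n,\theta_n(h)}\|_{TV}\to0$. So $\psi(\hat\theta)$ has the risk stated in Theorem \ref{thm:eff}.

For Theorem \ref{thm:fixed}, fix $t\in\mathbb R$ and a bounded direction $h_0$, and let $E$ be the linear support of $\eta$. The functions $h\mapsto\E_{Q_{n,\theta_n(h)}}\rme^{\mathrm it\mathcal Z_n}$ are asymptotically equicontinuous on $h_0+E$. Any subsequential limit $\chi$ is bounded and continuous, and Lemma \ref{lem:mix} gives
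\[
\E_\eta\chi(h+\eta)=\exp\{\mathrm it\psi(Wh)-t^2v_\psi/2\},\qquad h\in h_0+E .
\]
The function $\exp\{\mathrm it\psi(Wh)-t^2(v_\psi-\delta_\psi)/2\}$ solves the same equation. Convolution with a non-degenerate Gaussian is injective on bounded continuous functions, so the two coincide. Hence $\mathcal Z_n\to\mathcal N(\psi(Wh),v_\psi-\delta_\psi)$ under $Q_{n,\theta_n(h)}$. By equicontinuity this holds uniformly on bounded finite dimensional sets. Tightness of (\ref{final}) transfers to $Q_{n,\theta}$ by contiguity. This proves the weak convergence and the value of the risk in Theorem \ref{thm:fixed}.

\subsection{The lower bounds}

In (F1), rotate the covariates by an independent Haar matrix. This turns any estimator into a randomized function of $(\bK,(T_i,\Delta_i)_i)$, without increasing its maximal risk. In (F2), affine invariant estimators are functions of these data already. So it suffices to consider the experiments $Q_{n,\theta}$. The argument below also proves the bound of Theorem \ref{thm:eff}, on replacing $Q$ by $P$ and $\eta$ by zero.

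Let $E_1$ be the span of $h_\psi$ and $E$, and fix a basis. Write $\mathbf I_1$ for the matrix of $I$ on $E_1$, and $\mathbf D$ for the covariance of $\eta$. Draw $h\sim\mathcal N(\bm0,\lambda\,\mathrm{Id})$ in $E_1$, independently of $\eta$. Put $\bar h=h+\eta$, and draw the data from $Q_{n,\theta_n(\bar h)}$. By Lemma \ref{lem:mix}, the joint law of $h$ and the data changes by $o(1)$ in total variation if the data are drawn from $P_{n,\theta_n(h)}$ instead.

The likelihood ratios of Theorem \ref{thm:lan} are functions of these data. They have mean one and are uniformly integrable for each $h$, so their expansion can be integrated against the prior. It follows that the posterior of $h$ is asymptotically Gaussian, with a tight random mean and covariance $(\lambda^{-1}\mathrm{Id}+\mathbf I_1)^{-1}$.

Gaussian regression gives $h=\mathbf G\bar h+\varepsilon$, where $\mathbf G=\lambda(\lambda\,\mathrm{Id}+\mathbf D)^{-1}$. The residual $\varepsilon\sim\mathcal N(\bm0,\mathbf{GD})$ is independent of $\bar h$ and the data. Divide the posterior characteristic function of $h$ by that of $\varepsilon$. This shows that the posterior of $\bar h$, after a data dependent translation, converges weakly in probability to the centred Gaussian law with covariance
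\[
\bm\Sigma_\lambda=\mathbf G^{-1}\big\{(\lambda^{-1}\mathrm{Id}+\mathbf I_1)^{-1}-\mathbf{GD}\big\}\mathbf G^{-1}.
\]
This matrix is non-negative because characteristic functions are bounded by one.

Let $\mathbf a$ be the vector that represents $\psi\circ W$ on $E_1$. The loss is bounded and uniformly continuous. By Anderson's lemma, the Bayes risk is at least $\E\,\mathfrak l((\mathbf a'\bm\Sigma_\lambda\mathbf a)^{1/2}N)-o(1)$. Truncating the prior to a large ball shows that $\mathcal R(\hat\psi)\ge\E\,\mathfrak l((\mathbf a'\bm\Sigma_\lambda\mathbf a)^{1/2}N)$.

As $\lambda\to\infty$ we have $\bm\Sigma_\lambda\to\mathbf I_1^{-1}-\mathbf D$. Also $\mathbf a'\mathbf I_1^{-1}\mathbf a=v_\psi$ because $h_\psi\in E_1$, and $\mathbf a'\mathbf D\mathbf a=\delta_\psi$. This completes the proofs of Theorems \ref{thm:eff} and \ref{thm:fixed}. \qed

\subsection{The corollaries}

\begin{proof}[Proof of Corollary \ref{cor:ci}]
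In the coordinates $w$, the added term equals $W\psi^J+o_P(1)$, by (\ref{lln}) and Lemma \ref{lem:unif}. It keeps the cumulative hazard non-negative. So appendix \ref{app:em} applies with $\xi_n+W\psi^J$ in place of $\xi_n$, and
\[
\hat v\xrightarrow{P}\tilde\psi(W\psi^J)=J(h_\psi,\psi^J)=\psi(Wh_\psi)=v_\psi>0 .
\]
By contiguity the same limit holds in (F1) and (F2). There $v_\psi-\delta_\psi>0$. Indeed $\psi(\hat\theta)$ is a regular randomized estimator in the Cox model with one covariate of appendix \ref{app:design}, so H\'ajek's convolution theorem bounds its variance below by a positive number. Slutsky's lemma gives the claim along a further subsequence of every subsequence, hence along the whole sequence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pem}]
The directions $h_k=(\one_{(\tau_k,\tau_{k+1}]},0)$ and $(0,1)$ form a $J$-orthogonal basis of the restricted space, and $Wh_k=(\rme^{\omega_k}\Psi_k,0)$. The local parameters now lie in a finite dimensional space, so Lemma \ref{lem:resp} applies on bounded sets. It gives
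\[
\sqrt n(\omega_k^+-\omega_k)=\frac{U_n(h_k)+V(Wh_k,w)}{J(h_k,h_k)}+o_P(1),
\]
where $\omega_k$ is the true value. The update of $\sigma$ is as before. The linear part of the iteration thus represents $J-I$ on the restricted space, and has norm at most $1-\epsilon_0$. The induction leading to (\ref{final}) applies. It yields (\ref{alin}), with $h_\psi$ computed in the restricted space. The two preceding subsections then apply unchanged, since that space contains $\eta$.
\end{proof}

\end{document}
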